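# Activation and Symmetry breaking over a memoryless channel with a mismatched decoding metric

Claude

*Autonomous unpublished manuscript*

### Abstract

*The Elkayam–Feder converse for mismatched decoding is an infimum over all input priors. With a matched metric, permutation invariant priors suffice and the capacity is additive. For discrete memoryless channels with additive metrics, both properties are shown to fail by an amount of order $\log N$, where $N$ is the number of inputs. For every $\epsilon>0$ and $k$, channels and metrics are constructed for which every prior with at most $k$ distinct one-letter marginals fails above rate $\epsilon$, although the mismatch capacity is of order $\log N$. Also, a channel of mismatch capacity zero and one of mismatch capacity at most $\epsilon$ can have capacity of order $\log N$ in parallel. The implied constants depend on $\epsilon$ and $k$. For noiseless channels both results hold with $\log 2+\epsilon$ in place of $\epsilon$. The value $\epsilon$ cannot be replaced by zero, and $\log 2$ cannot be lowered.*

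## I. Introduction

Elkayam and Feder [1] bounded the error probability of the best code, for any channel and decoding metric, through the distribution function $F$ of the negative logarithm of a randomized pairwise error probability. Their converse is the infimum of $F$ over all priors on the input block. The closely related capacity formula of Somekh-Baruch [5] involves a similar optimization.

For a matched metric this converse is the meta-converse [2]. It is convex in the prior, so on a memoryless channel the prior can be taken uniform on each type class [3]. The optimization then becomes a linear program of polynomial size [4]. The discussion in [1] asks which of these properties survive under mismatch, and whether the converse has an "informational" form. It anticipates that the reduction to types fails.

Some failures are known. Constant-composition random coding does not always reach the mismatch capacity [6], [7], even with binary inputs [8]; see [9] for a survey. These results concern one particular ensemble. Mismatch capacity is also not additive over parallel channels, since it includes the Shannon capacity of a graph [6], [10]. The largest violation we know of is Alon's [11]: a graph on $N$ vertices and its complement have capacities $O(\sqrt{\log N\log\log N})$ nats each, and at least $\log N$ together. By Ramsey's theorem, no such pair of complementary graphs can have bounded individual capacities.

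This paper determines the order of the worst case in both questions. We construct discrete memoryless channels and additive metrics, on large alphabets, with the following properties.

1. **Activation.** A channel of mismatch capacity $0$ and a channel of mismatch capacity at most $\epsilon$, each with $N$ inputs, have capacity at least $c(\epsilon)\log N-\log 2$ in parallel. For noiseless channels the three values can be $0$, at most $\log2+\epsilon$, and exactly $\log N$. Activation by a zero-capacity channel is familiar from quantum information [12]. Here the channels are classical.
2. **Symmetry breaking.** For any given $k$, every prior with at most $k$ distinct one-letter marginals has $F\to1$ above rate $\epsilon$. With $k+1$ marginals, the rate $(c(\epsilon)\log N-\log2)/(k+1)$ is achievable on the same $(k+1)N$ inputs. Dependence between letters is unrestricted, so $k=1$ already covers all stationary inputs and all cyclic codes. This holds on an open set of channels and metrics.

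Thus the infimum in [1] cannot in general be restricted to a bounded number of marginals, even if any fixed multiplicative and additive loss in rate is accepted. Nor can the mismatch capacity be approximated in that sense by an additive quantity.

Section II gives the definitions and the limits that any example must obey. Section III reduces bounds on $F$ to a counting problem, and Section IV solves that problem for an algebraic family of metrics. The two theorems are proved in Section V and discussed in Section VI.

## II. Notation and Background

### A. Notation

Words of length $n$ are written in bold. Logarithms are natural, and $H$ is the binary entropy function.

A **pair** $\mathsf P=(W,m)$ consists of a memoryless channel $W$ between finite alphabets $\mathcal X,\mathcal Y$ and a metric $m:\mathcal X\times\mathcal Y\to\mathbb R$. We put $m(\mathbf x,\mathbf y)=\sum_t m(x_t,y_t)$ and $\|m\|=\max_{x,y}|m(x,y)|$. The decoder selects a message of largest metric, uniformly among ties. The **mismatch capacity** $C(\mathsf P)$ is the supremum of the rates achievable with vanishing average error probability.

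A pair is **noiseless** if its output equals its input. The **parallel pair** $\mathsf P\times\mathsf P'$ uses the two channels independently and adds their metrics. Two pairs on the same alphabets are **$\zeta$-close** if $\|m-m'\|\le\zeta$ and corresponding rows of $W,W'$ are within total variation distance $\zeta$.

We use three standard facts.

- For $\theta\le 1/2$, at most $e^{nH(\theta)}$ subsets of $\{1,\dots,n\}$ have size at most $\theta n$.
- *Sauer–Shelah lemma.* A family of subsets of $\{1,\dots,n\}$ *shatters* $J$ if its intersections with $J$ include all subsets of $J$. If every shattered set has size at most $\theta n$, with $\theta\le1/2$, the family has at most $e^{nH(\theta)}$ members.
- *McDiarmid's inequality.* Suppose a function of $n$ independent variables changes by at most $b$ when one variable changes. Then a deviation of at least $\mu n$ from its mean, in a specified direction, has probability at most $e^{-2n\mu^2/b^2}$.

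### B. Random coding and the converse

For a prior $Q$ on $\mathcal X^n$, let $\mathbf X'\sim Q$ and let $\mathcal U$ be an independent uniform variable on $[0,1]$. The pairwise error probability of [1] is
$$p_e(\mathbf x,\mathbf y)=Q\big(m(\mathbf X',\mathbf y)>m(\mathbf x,\mathbf y)\big)+\mathcal U\cdot Q\big(m(\mathbf X',\mathbf y)=m(\mathbf x,\mathbf y)\big).$$
With $\mathbf X\sim Q$ transmitted and $\mathbf Y$ received, define
$$F_Q(z)=\Pr\{p_e(\mathbf X,\mathbf Y)\ge e^{-z}\}.$$

We need two results of [1].

- **(F1)** Draw $M$ codewords independently from $Q$, and break ties by independent uniform dithers. Given the transmitted word, its dither $\mathcal U$ and the output, decoding is correct with probability $(1-p_e)^{M-1}$.
- **(F2)** A fixed code with $M$ messages has average error probability $F_Q(\log M)$, where $Q$ is the empirical distribution of its codewords.

Hence $F_n(R)=\inf_Q F_Q(nR)$ is a lower bound on the error probability of every code of rate at least $R$.

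### C. Restricted priors

**Definition 1.** Let $\mathcal Q_{n,k}$ be the set of priors on $\mathcal X^n$ whose $n$ one-letter marginals take at most $k$ distinct values, and let
$$F_{n,k}(R)=\inf_{Q\in\mathcal Q_{n,k}}F_Q(nR).$$

*Remark 1.* The set $\mathcal Q_{n,1}$ contains all stationary priors and all priors invariant under a transitive group of coordinate permutations. It also contains the uniform distribution on any linear code without identically zero coordinates, under any fixed map from the field to $\mathcal X$. The set $\mathcal Q_{n,k}$ contains every prior invariant under a permutation group with at most $k$ orbits on the coordinates. In the matched case, convexity gives $F_{n,1}=F_n$ for all $n$ and $R$ [3], [4].

The next proposition limits what an example can achieve. For input letters $a,b$, put
$$\Delta(a,b)=\sum_y\big(W(y|a)-W(y|b)\big)\big(m(a,y)-m(b,y)\big).$$

**Proposition 1.**

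1. $C(\mathsf P)>0$ if and only if $\Delta(a,b)>0$ for some $a,b$. In that case $F_{n,1}(R)\to0$ for some $R>0$, and for every $R<\log2$ if $\mathsf P$ is noiseless.
2. If $C(\mathsf P)=C(\mathsf P')=0$, then $C(\mathsf P\times\mathsf P')=0$.
3. $C(\mathsf P\times\mathsf P')\le C(\mathsf P)+\log|\mathcal X'|$, where $\mathcal X'$ is the input alphabet of $\mathsf P'$.

The positivity criterion is due to Csiszár and Narayan [6]. A proof of the whole proposition is included in the appendix.

## III. Analysis of the decoder through its regret

For a word $\mathbf x$ and a nonempty set $\mathcal C$ of words, define
$$g_{\mathbf x,\mathcal C}(\mathbf y)=\max_{\mathbf x'\in\mathcal C}m(\mathbf x',\mathbf y)-m(\mathbf x,\mathbf y),\qquad r(\mathbf x,\mathcal C)=\mathbb E\big[g_{\mathbf x,\mathcal C}(\mathbf Y)\mid\mathbf x\big].$$

**Definition 2.** The **regret** of a set $\mathcal C\subseteq\mathcal X^n$ is $\max_{\mathbf x\in\mathcal C}r(\mathbf x,\mathcal C)$.

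Passing to a subset cannot increase the regret.

**Lemma 1.**

1. Given that $\mathbf x$ is sent, a deviation of $g_{\mathbf x,\mathcal C}(\mathbf Y)$ from its mean by at least $\mu n$, in a specified direction, has probability at most $e^{-n\mu^2/(8\|m\|^2)}$.
2. Replacing the pair by a $\zeta$-close pair changes $r(\mathbf x,\mathcal C)$ by at most $(4\|m\|+2)\zeta n$.

*Proof.* Changing one output letter changes $g_{\mathbf x,\mathcal C}$ by at most $4\|m\|$, so McDiarmid's inequality gives the first claim. For the second, changing the metric changes $g_{\mathbf x,\mathcal C}$ by at most $2\zeta n$. The outputs of the two channels can be coupled so that they differ in at most $\zeta n$ positions on average. ∎

A bound on the size of sets with small regret gives a bound on $F_Q$ that is uniform in the prior.

**Lemma 2.** Let $\mathcal G\subseteq\mathcal X^n$ and $\mu,R>0$. Suppose every subset of $\mathcal G$ with regret at most $\mu n$ has at most $M^*$ elements. Then for every prior $Q$,
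$$\Pr\{\mathbf X\in\mathcal G,\ p_e<e^{-nR}\}\le 8M^*e^{-nR}+4e^{-n\mu^2/(8\|m\|^2)}.\tag{1}$$

*Proof.* Call the left side $\tau$. We may assume $\tau>4e^{-n\mu^2/(8\|m\|^2)}$.

Draw $M=\lceil e^{nR}/2\rceil$ codewords from $Q$. When $p_e<e^{-nR}$ we have $(1-p_e)^{M-1}\ge1/2$. By (F1), with probability at least $\tau/2$ the transmitted word lies in $\mathcal G$ and the message is decoded correctly. Fix a codebook for which this probability is at least $\tau/2$.

Let $\mathcal C_0$ be the set of its distinct words that lie in $\mathcal G$, and put
$$\phi(\mathbf x)=\Pr\{g_{\mathbf x,\mathcal C_0}(\mathbf Y)\le0\mid\mathbf x\}.$$
The success probabilities of all messages with codeword $\mathbf x$ add up to the probability, given $\mathbf x$, that one of these messages is selected. This is at most $\phi(\mathbf x)$. Therefore $\sum_{\mathbf x\in\mathcal C_0}\phi(\mathbf x)\ge M\tau/2$, and the set
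$$\mathcal C=\{\mathbf x\in\mathcal C_0:\phi(\mathbf x)\ge\tau/4\}$$
has at least $M\tau/4$ elements.

If $r(\mathbf x,\mathcal C_0)>\mu n$, Lemma 1 gives $\phi(\mathbf x)<\tau/4$. So $\mathcal C$ has regret at most $\mu n$. Hence $M\tau/4\le M^*$, which gives $\tau\le8M^*e^{-nR}$. ∎

## IV. A converse for signed-area metrics

### A. The alphabet

Fix $k\ge1$ and $N\ge2$, and let $\mathcal X=\{0,\dots,k\}\times\mathbb Z_N$. The **class** of the letter $(i,a)$ is $i$. The **pattern** of a word is its sequence of classes.

Choose real numbers $v_a$ and $u_{i,a}$, for $a\in\mathbb Z_N$ and $1\le i\le k$, that are algebraically independent over $\mathbb Q$. Put
$$u_{0,a}=-\sum_{i=1}^k u_{i,a}.$$
Regard the letter $(i,a)$ as the point $(u_{i,a},v_a)$ in the plane. The signed area spanned by two letters is
$$\omega\big((i,a),(i',a')\big)=u_{i,a}v_{a'}-v_au_{i',a'}.$$
It is antisymmetric, and we extend it additively to words.

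As in additive secret sharing, the relation among the classes appears only when all of them are present:

- **(A1)** $\sum_{i=0}^k\omega\big((i,a),(i,a')\big)=0$ for all $a,a'$.
- **(A2)** For every class $j$, the numbers $u_{i,a}$ with $i\ne j$, together with the numbers $v_a$, are algebraically independent.

Property (A2) holds because this family is obtained from the original one by an invertible integer linear map.

**Definition 3.** A set of words is **deficient** if all its words have the same pattern and this pattern omits at least one class.

### B. Sums of codewords

Let $I(\mathbf x)$ be the $0/1$ matrix with rows indexed by positions and columns by letters, whose row $t$ has a single $1$, in column $x_t$. For an integer $h\ge1$, define
$$h\mathcal C=\{I(\mathbf x_1)+\dots+I(\mathbf x_h):\ \mathbf x_1,\dots,\mathbf x_h\in\mathcal C\}.$$

For a code on two letters, $|h\mathcal C|\le(h+1)^n$. The main lemma says that a deficient code with small areas obeys almost the same bound, however large the alphabet is.

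**Lemma 3.** For every $h\ge1$ and $\delta>0$ there is $\sigma>0$, depending on the alphabet but not on $n$, with the following property. If $\mathcal C\subseteq\mathcal X^n$ is deficient and $|\omega(\mathbf x,\mathbf x')|\le\sigma n$ for all $\mathbf x,\mathbf x'\in\mathcal C$, then
$$|h\mathcal C|\le(h+1)^ne^{\delta n}.\tag{2}$$

The proof has three steps:

1. Sums of codewords are used as coefficients of polynomial matrices $A(z)$. There are many such matrices, but few possible products $A(z)z$.
2. If two matrices have the same product, differentiation expresses a sum of squares as a combination of areas between codewords.
3. By algebraic independence, each row in which the two matrices differ adds at least a fixed amount to that sum. So they differ in few rows, and the map $A(z)\mapsto A(z)z$ is almost injective.

*Proof.* There are finitely many choices for the omitted class, so we fix one. Let $\mathcal L$ be the set of the $q=kN$ letters of the other classes, and keep only these columns. Let $(i_1,\dots,i_n)$ be the common pattern.

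Let $u,v\in\mathbb R^{\mathcal L}$ have entries $u_{i,a}$ and $v_a$, respectively, at $(i,a)$. For real $n\times q$ matrices define the bilinear form
$$\Omega(A,A')=\langle Au,A'v\rangle-\langle Av,A'u\rangle .$$
Then $\Omega(I(\mathbf x),I(\mathbf x'))=\omega(\mathbf x,\mathbf x')$.

*Step 1.* Take integers $\ell,d\ge2$, to be chosen later, and put $B=(h+1)^\ell$. Let
$$\mathcal S=\Big\{\sum_{j=0}^{\ell-1}(h+1)^jS_j:\ S_j\in h\mathcal C\Big\}.$$
The entries of each $S_j$ are digits in base $h+1$, so $|\mathcal S|=|h\mathcal C|^\ell$. Every element of $\mathcal S$ is a sum of $B-1$ matrices $I(\mathbf x)$ with $\mathbf x\in\mathcal C$. In particular, its entries lie in $\{0,\dots,B-1\}$.

Let $z=(z_b)_{b\in\mathcal L}$ be a column vector of indeterminates, and write $z^\alpha=\prod_b z_b^{\alpha_b}$. Let $\mathcal P$ be the set of polynomial matrices
$$A(z)=\sum_{\alpha\in\{0,\dots,d-1\}^{\mathcal L}}z^\alpha A_\alpha,\qquad A_\alpha\in\mathcal S .$$
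Then
$$|\mathcal P|=|h\mathcal C|^{\ell d^q}.\tag{3}$$

Each of the $n$ entries of the vector $A(z)z$ has degree at most $d$ in each variable. Each of its coefficients is a sum of at most $q$ matrix entries, hence an integer in $[0,qB)$. The number of possible vectors $A(z)z$ is therefore at most
$$(qB)^{n(d+1)^q}.\tag{4}$$

*Step 2.* Suppose $A,A'\in\mathcal P$ satisfy $A(z)z=A'(z)z$. Put $D(z)=A(z)-A'(z)=\sum_\alpha z^\alpha D_\alpha$. Then $D(u+\xi v)(u+\xi v)=0$ for all real $\xi$. Define
$$G=D(u),\qquad G'=\frac{d}{d\xi}D(u+\xi v)\Big|_{\xi=0}.$$
The value and the derivative of the identity at $\xi=0$ give $Gu=0$ and $G'u=-Gv$. Consequently
$$\Omega(G,G')=\langle Gu,G'v\rangle-\langle Gv,G'u\rangle=\|Gv\|_2^2 .\tag{5}$$

Now $G=\sum_\alpha u^\alpha D_\alpha$ and $G'=\sum_\alpha w_\alpha D_\alpha$, where $w_\alpha=\frac{d}{d\xi}(u+\xi v)^\alpha|_{\xi=0}$. Each $D_\alpha$ is a signed sum of fewer than $2B$ matrices $I(\mathbf x)$ with $\mathbf x\in\mathcal C$. Bilinearity and the hypothesis give
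$$\|Gv\|_2^2\le\Lambda\sigma n,\qquad \Lambda=4B^2\Big(\sum_\alpha|u^\alpha|\Big)\Big(\sum_\alpha|w_\alpha|\Big).\tag{6}$$

*Step 3.* Row $t$ of $D(z)$ is supported on the letters of class $i_t$. Hence
$$(Gv)_t=\sum_\alpha\sum_{a\in\mathbb Z_N}D_\alpha\big(t,(i_t,a)\big)\,u^\alpha v_a .\tag{7}$$
By (A2), the numbers $u^\alpha v_a$ are linearly independent over $\mathbb Q$. So (7) is nonzero whenever row $t$ of $D(z)$ is nonzero.

The coefficients in (7) are integers of absolute value less than $B$. There are finitely many such combinations of the numbers $u^\alpha v_a$. Let $\lambda>0$ be the least absolute value of a nonzero one. The constants $\lambda$ and $\Lambda$ do not depend on $n$, $\mathcal C$ or $\sigma$.

By (6), $D(z)$ has at most $\theta n$ nonzero rows, where $\theta=\Lambda\sigma/\lambda^2$. A row of a member of $\mathcal P$ has at most $B^{qd^q}$ possible values. For $\theta\le1/2$, the number of members of $\mathcal P$ with a given product $A(z)z$ is thus at most
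$$e^{nH(\theta)}B^{qd^q\theta n}.\tag{8}$$

The quantity (3) is at most the product of (4) and (8). Taking logarithms and dividing by $n\ell d^q$ yields
$$\frac1n\log|h\mathcal C|\le\Big(1+\frac1d\Big)^q\Big(\log(h+1)+\frac{\log q}{\ell}\Big)+H(\theta)+\theta q\log(h+1).$$
Choose $d$ and $\ell$ so that the first term is at most $\log(h+1)+\delta/2$. Then choose $\sigma$ so that $\theta\le1/2$ and the last two terms total at most $\delta/2$. ∎

*Remark 2.* Step 1 is a pigeonhole argument in the manner of Siegel's lemma. The use of a box of monomials that is nearly invariant under multiplication is borrowed from interference alignment [13]. Step 2 adapts a classical argument about spaces of matrices of bounded rank [14]. A one-bit bound for an oriented relation, proved by linear algebra, also occurs in the Sperner capacity of the cyclic triangle [15].

### C. The channel and the metric

For $\eta\in(0,1]$ and $T,L\ge0$, define the pair $\mathsf P(\eta,T,L)$ as follows. On input $x\in\mathcal X$ the channel outputs $(x,s)$, where $s\in\{-1,+1\}$ is an independent sign with mean $\eta$. The metric is
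$$m\big(x',(x,s)\big)=s\,\mathbf 1\{x'=x\}+T\omega(x',x)+L\,\mathbf 1\{x'\text{ and }x\text{ have different classes}\}.\tag{9}$$
When $\eta=1$ the sign is constant, and dropping it gives a noiseless pair.

Write $\operatorname{diff}(\mathbf x,\mathbf x')=\{t:x_t\ne x'_t\}$. If $\mathbf x$ is sent and $\mathbf x'$ has the same pattern, then
$$m(\mathbf x',\mathbf Y)-m(\mathbf x,\mathbf Y)=T\omega(\mathbf x',\mathbf x)-\sum_{t\in\operatorname{diff}(\mathbf x,\mathbf x')}s_t.\tag{10}$$

Given $\epsilon>0$, choose an integer $h$ and then $\eta_0\in(0,1/20]$ such that
$$\frac{\log(h+1)+1}{h}\le\frac\epsilon4,\qquad hH(10\eta_0)\le\frac\epsilon4.\tag{11}$$
Put $c(\epsilon)=\eta_0/2$. This constant does not depend on $k$ or $N$. We treat two cases together:

- **Case (a):** $\eta=1$ and $R_0=\log2$.
- **Case (b):** $\eta=\eta_0$ and $R_0=0$.

**Lemma 4.** There is $T$, depending only on $\epsilon$ and the alphabet, such that the following holds in both cases, for all $L$ and $n$. Every deficient set $\mathcal C\subseteq\mathcal X^n$ with regret at most $\eta n$ under $\mathsf P(\eta,T,L)$ satisfies
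$$|\mathcal C|\le e^{n(R_0+\epsilon/2)}.$$

*Proof.* For $\mathbf x,\mathbf x'\in\mathcal C$, the expectation of (10) is at most the regret. Hence $T\omega(\mathbf x',\mathbf x)\le2\eta n$. Exchanging the two words gives
$$T|\omega(\mathbf x,\mathbf x')|\le2\eta n.\tag{12}$$
Let $\sigma$ be small enough for Lemma 3 with parameters $(1,\epsilon/2)$ and with parameters $(h,1)$, and take $T=2/\sigma$. The first choice of parameters proves case (a). In case (b) the second gives
$$|h\mathcal C|\le(h+1)^ne^n.\tag{13}$$

It remains to show that a sum in $h\mathcal C$ has few representations. Fix $\mathbf x\in\mathcal C$ and consider the family
$$\mathcal D_{\mathbf x}=\{\operatorname{diff}(\mathbf x,\mathbf x'):\mathbf x'\in\mathcal C\}.$$
Suppose it shatters $J$. Then we can select $\mathbf x'\in\mathcal C$, as a function of $(s_t)_{t\in J}$ alone, so that
$$\operatorname{diff}(\mathbf x,\mathbf x')\cap J=\{t\in J:s_t=-1\}.$$

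Take the expectation of (10) for this competitor. The signs in $J$ contribute $(1-\eta)|J|/2$. The other signs are independent of $\mathbf x'$, so they contribute at least $-\eta n$. By (12), the area term is at least $-2\eta n$. Thus
$$\eta n\ge r(\mathbf x,\mathcal C)\ge\frac{1-\eta}{2}|J|-3\eta n,$$
and $|J|\le10\eta n$. The Sauer–Shelah lemma gives $|\mathcal D_{\mathbf x}|\le e^{nH(10\eta)}$.

Now fix $\mathbf x_1,\dots,\mathbf x_h\in\mathcal C$, and let $\mathbf x'$ occur in any representation of $I(\mathbf x_1)+\dots+I(\mathbf x_h)$. At every position, $\mathbf x'$ agrees with some $\mathbf x_j$. So $\mathbf x'$ is determined by the $h$ sets $\operatorname{diff}(\mathbf x_j,\mathbf x')$, which leaves at most $e^{nhH(10\eta)}$ possibilities for it.

Each sum therefore comes from at most $e^{nh^2H(10\eta)}$ ordered $h$-tuples, and
$$|\mathcal C|^h\le|h\mathcal C|\,e^{nh^2H(10\eta)}.$$
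Together with (13) and (11), this gives $|\mathcal C|\le e^{n\epsilon/2}$. ∎

## V. Activation and symmetry breaking

For achievability we use the following form of the Gilbert–Varshamov bound, proved in the appendix.

**Lemma 5.** For every $n_0\ge1$ and $\eta\in(0,1]$ there is a set $\mathcal A\subseteq\mathbb Z_N^{n_0}$ of size at least $N^{\eta n_0/2}2^{-n_0}$ whose distinct words agree in at most $\eta n_0/2$ positions. It can be chosen closed under adding the all-ones word.

### A. Parallel channels

**Theorem 1 (Activation).** For every $\epsilon>0$ and $N\ge2$ there are pairs $\mathsf P_0,\mathsf P_1,\mathsf P_2$ with $N$ input letters each, of which $\mathsf P_0$ and $\mathsf P_1$ are noiseless, such that $C(\mathsf P_0)=0$ and:

**(a)** $C(\mathsf P_1)\le\log2+\epsilon$, while $C(\mathsf P_0\times\mathsf P_1)=\log N$;

**(b)** $C(\mathsf P_2)\le\epsilon$, while $C(\mathsf P_0\times\mathsf P_2)\ge c(\epsilon)\log N-\log2$.

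*Proof.* Take $k=1$ and $T$ from Lemma 4. Let $\mathsf P_0$ be the noiseless channel on the letters of class $0$, with metric $m(x',x)=T\omega(x',x)$. Antisymmetry gives $\Delta\equiv0$, so $C(\mathsf P_0)=0$ by Proposition 1.

Let $\mathsf P_1$ and $\mathsf P_2$ be the restrictions of $\mathsf P(1,T,0)$ and $\mathsf P(\eta_0,T,0)$ to the letters of class $1$. Every set of words for these pairs is deficient. Apply Lemma 2 with $\mathcal G$ the set of all words, $\mu=\eta$, and $M^*$ from Lemma 4. It shows that $F_n(R)\to1$ for $R>R_0+\epsilon/2$. By (F2), this proves both bounds on the individual capacities.

On the parallel pair, encode $\mathbf a\in\mathbb Z_N^n$ by sending $(0,a_t)$ and $(1,a_t)$ at time $t$. The area terms cancel by (A1). The metric of the transmitted word minus that of a competitor $\mathbf a'$ is then $\sum_{t:a_t\ne a'_t}s_t$.

In case (a) this is positive whenever $\mathbf a'\ne\mathbf a$, so all $N^n$ words are decoded without error. Proposition 1(3) gives the matching upper bound.

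In case (b), restrict $\mathbf a$ to the set of Lemma 5 with $n_0=n$. The difference is then at least $\sum_{t=1}^ns_t-\eta n/2$, simultaneously for all competitors. This is positive with probability tending to one, and the rate is at least $c(\epsilon)\log N-\log2$. ∎

*Remark 3.* By Proposition 1, $\log N$ is the largest value that activation by a zero-capacity pair can produce. The bound $\epsilon$ in (b) cannot be replaced by $0$. The constant $\log2$ in (a) cannot be lowered, since a noiseless pair with capacity below $\log2$ has capacity zero.

### B. Restricted priors

The third term of (9) rewards a competitor for having the wrong pattern. This forces a useful prior to concentrate near a single pattern. With only $k$ marginals, that pattern must omit a class.

**Theorem 2 (Symmetry breaking).** Let $\epsilon>0$, $k\ge1$ and $N\ge2$.

**(a)** There is a noiseless pair with $(k+1)N$ letters such that $F_{n,k}(R)\to1$ exponentially fast for every $R>\log2+\epsilon$. For the same pair, $F_{n,k+1}(R)=0$ whenever $k+1$ divides $n$ and
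$$R\le\frac{\log N}{k+1}.$$

**(b)** There is a nonempty open set of pairs with $(k+1)N$ inputs and $2(k+1)N$ outputs, for each of which $F_{n,k}(R)\to1$ exponentially fast for every $R>\epsilon$. For the same pairs, $F_{n,k+1}(R)\to0$ along the multiples of $k+1$ whenever
$$R\le\frac{c(\epsilon)\log N-\log2}{k+1}.$$

In each case the mismatch capacity is at least the displayed bound on $R$.

*Proof.* Take $T$ from Lemma 4. Choose $\gamma\in(0,1/8)$ and then $L$ so that
$$H(4\gamma)+4\gamma\log|\mathcal X|\le\epsilon/2,\qquad L\gamma\ge2+T\max_{x,x'}|\omega(x,x')|.\tag{14}$$
Let $\mathsf P=(W,m)=\mathsf P(\eta,T,L)$, and put $\zeta=\eta/(16\|m\|+8)$.

In case (b), let $\mathsf P'=(W',m')$ be any pair that is $\zeta$-close to $\mathsf P$. In case (a), let $\mathsf P'=\mathsf P$. We prove the claims for $\mathsf P'$. By Lemma 1, every quantity $r(\mathbf x,\mathcal C)$ differs by at most $\eta n/4$ between the two pairs.

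For the converse, fix $R>R_0+\epsilon$ and $Q\in\mathcal Q_{n,k}$, with $n$ so large that $e^{-nR}\le\gamma$. Let $\mathcal B_{\mathbf x}$ be the set of words whose pattern differs from that of $\mathbf x$ in at least $\gamma n$ positions. Put
$$\mathcal G=\{\mathbf x:Q(\mathcal B_{\mathbf x})<\gamma\}.$$

*Step 1: words outside $\mathcal G$.* Suppose $\mathbf x\notin\mathcal G$ is sent. By (9) and (14), every possible output $\mathbf y$ of $W$ satisfies
$$m(\mathbf x',\mathbf y)-m(\mathbf x,\mathbf y)\ge n\qquad\text{for all }\mathbf x'\in\mathcal B_{\mathbf x}.$$
Couple the outputs of $W$ and $W'$ independently at each position, with disagreement probability at most $\zeta$. Except with probability $e^{-2\zeta^2n}$, they differ in at most $2\zeta n$ positions. In that event the corresponding metric difference under $\mathsf P'$ is at least
$$n-(8\|m\|+2)\zeta n\ge n/2,$$
so $p_e\ge Q(\mathcal B_{\mathbf x})\ge\gamma$. Hence
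$$\Pr\{\mathbf X\notin\mathcal G,\ p_e<e^{-nR}\}\le e^{-2\zeta^2n}.\tag{15}$$

*Step 2: the patterns in $\mathcal G$.* Let $i_t$ be the most probable class at position $t$ under $Q$, taking the smallest in case of a tie. It is a function of the $t$-th marginal. So $(i_1,\dots,i_n)$ uses at most $k$ of the $k+1$ classes.

Call $t$ *exceptional* for $\mathbf x$ if the class of $x_t$ is not $i_t$. For $\mathbf x\in\mathcal G$ and $\mathbf X'\sim Q$, the expected number of positions where the two patterns differ is at most
$$\gamma n+nQ(\mathcal B_{\mathbf x})\le2\gamma n.$$
Each exceptional position contributes at least $1/2$ to this expectation. Thus every word of $\mathcal G$ has at most $4\gamma n$ exceptional positions.

*Step 3: words in $\mathcal G$.* Let $\mathcal C\subseteq\mathcal G$ have regret at most $\eta n/2$ under $\mathsf P'$. Its regret under $\mathsf P$ is at most $\eta n$. Partition $\mathcal C$ according to the set of exceptional positions and the letters in them. By (14), there are at most $e^{n\epsilon/2}$ parts.

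Within one part, overwrite each exceptional position $t$ by the letter $(i_t,0)$. All words of the part agree in these positions, so this map is injective and preserves the regret. Its image is deficient, and Lemma 4 bounds its size by $e^{n(R_0+\epsilon/2)}$. Hence $|\mathcal C|\le e^{n(R_0+\epsilon)}$.

Apply Lemma 2 to $\mathsf P'$ with $\mu=\eta/2$, and add (15):
$$1-F_Q(nR)\le8e^{-n(R-R_0-\epsilon)}+4e^{-n\eta^2/(32\|m'\|^2)}+e^{-2\zeta^2n}.$$
The right side does not depend on $Q$. This proves the claims about $F_{n,k}$.

*Step 4: achievability.* Let $n=(k+1)n_0$. Encode $\mathbf a\in\mathbb Z_N^{n_0}$ by replacing each $a_t$ with the block
$$(0,a_t),(1,a_t),\dots,(k,a_t).$$
Use all words $\mathbf a$ in case (a), and the set of Lemma 5 in case (b). Call the resulting code $\mathcal C$.

Both sets are closed under adding the all-ones word. So each marginal of the uniform distribution on $\mathcal C$ is uniform on one class, and this prior belongs to $\mathcal Q_{n,k+1}$. All codewords have the same pattern, and by (A1) the area term in (10) vanishes.

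In case (a), (10) is negative for distinct codewords, so the code has no errors.

In case (b), distinct codewords agree in at most $\eta n/2$ positions. Under $\mathsf P$ we therefore have
$$g_{\mathbf x,\mathcal C\setminus\{\mathbf x\}}(\mathbf Y)\le\frac{\eta n}{2}-\sum_{t=1}^ns_t .$$
So $r(\mathbf x,\mathcal C\setminus\{\mathbf x\})$ is at most $-\eta n/2$ under $\mathsf P$, and at most $-\eta n/4$ under $\mathsf P'$. By Lemma 1, every message has error probability at most $e^{-n\eta^2/(128\|m'\|^2)}$.

The claims about $F_{n,k+1}$ follow from (F2) and the monotonicity of $F_Q$. Padding all codewords with a common letter extends the codes to every blocklength, which gives the capacity bounds. ∎

*Remark 4.* By Proposition 1, the threshold $\epsilon$ in (b) cannot be replaced by $0$ when the capacity is positive, and $\log2$ in (a) cannot be lowered. For fixed $k$ and $\epsilon$, the gap has order $\log|\mathcal X|$, which is the largest possible.

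*Remark 5.* The open set in (b) contains pairs whose transition probabilities are all positive and rational and whose metric is rational. Algebraic independence is needed only to locate this set.

## VI. Discussion and Further research

The optimization over priors is essential to the mismatched converse of [1]. If it is restricted to stationary priors, or to a fixed number of marginals, the resulting expression can tend to one at rates where good codes exist. The achievability bound suffers the same loss. In particular, on the pairs of Theorem 2(b), constant-composition coding on the $j$-letter product channel achieves at most $\epsilon$ per letter for every $j\le k$. The pairs depend on $k$, so this does not contradict the conjecture of [6] that these rates tend to the capacity as $j\to\infty$.

Theorem 1 restricts any "informational" form of the converse. Suppose $\bar C\ge C$ is an upper bound satisfying $\bar C(\mathsf P\times\mathsf P')\le\bar C(\mathsf P)+\bar C(\mathsf P')$. Then $\bar C$ is at least $\frac12(c(\epsilon)\log N-\log2)$ on one of $\mathsf P_0,\mathsf P_2$, although both have capacity at most $\epsilon$. This applies to every bound that minimizes the Shannon capacity over a family of auxiliary channels closed under products, such as the bound of [16].

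The requirement that all $k+1$ classes be present resembles the threshold behavior found by Alon and Lubetzky [17] for zero-error capacity. Our construction uses real-valued metrics, and it gives no new separation for the Shannon capacity of graphs.

Three questions remain open here. First, our constant $c(\epsilon)$ tends to zero with $\epsilon$, and we do not know whether this is necessary. Second, we do not know whether the factor $1/(k+1)$ in Theorem 2 can be improved. Third, the examples use large alphabets and very large weights $T$ and $L$, and they do not decide whether stationary priors can lose rate on a binary-input channel.

## Appendix: Proofs

### A. Proof of Proposition 1

*Part 1.* Suppose first that $\Delta(a,b)\le0$ for all $a,b$. For two messages with codewords $\mathbf x,\mathbf x'$,
$$\mathbb E[m(\mathbf x,\mathbf Y)-m(\mathbf x',\mathbf Y)\mid\mathbf x]+\mathbb E[m(\mathbf x',\mathbf Y)-m(\mathbf x,\mathbf Y)\mid\mathbf x']=\sum_t\Delta(x_t,x'_t)\le0 .$$
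After exchanging the messages if necessary, $Z=m(\mathbf x',\mathbf Y)-m(\mathbf x,\mathbf Y)$ has nonnegative mean given $\mathbf x$.

The centered variable $Z_0=Z-\mathbb EZ$ is a sum of independent centered terms whose laws come from a fixed finite list. So $\mathbb EZ_0^4\le K(\mathbb EZ_0^2)^2$ for a constant $K\ge3$ that depends only on the pair. If $Z_0$ is not identically zero, the Hölder and Cauchy–Schwarz inequalities give
$$\frac{\mathbb EZ_0^2}{K}\le(\mathbb E|Z_0|)^2=4(\mathbb EZ_0^+)^2\le4\,\mathbb EZ_0^2\cdot\Pr\{Z_0>0\}.$$
In all cases, then, $\Pr\{Z\ge0\}\ge1/(4K)$. When $Z\ge0$ the decoder errs with probability at least $1/2$. Thus all messages except possibly one have error probability at least $1/(8K)$, and $C(\mathsf P)=0$.

Now suppose $\Delta(a,b)>0$. Let $Q\in\mathcal Q_{n,1}$ be uniform on the words of $\{a,b\}^n$ with $\lfloor n/2\rfloor$ letters $a$. Send such a word $\mathbf x$, and let $\mathbf X'$ be independent and uniform on all of $\{a,b\}^n$. Then $m(\mathbf x,\mathbf Y)-m(\mathbf X',\mathbf Y)$ is a sum of independent bounded terms with mean $n\Delta(a,b)/4+O(1)$. For some $\kappa>0$ and all large $n$, it is nonpositive with probability at most $e^{-2\kappa n}$.

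The word $\mathbf X'$ lies in the support of $Q$ with probability at least $1/(n+1)$. So $\mathbb E\,p_e\le(n+1)e^{-2\kappa n}$ under $Q$. Markov's inequality gives $F_Q(n\kappa)\to0$, and (F1) gives $C(\mathsf P)\ge\kappa$.

If the pair is noiseless, distinct words in the support of $Q$ satisfy
$$m(\mathbf x,\mathbf x)-m(\mathbf x',\mathbf x)=\tfrac12\Delta(a,b)\,|\operatorname{diff}(\mathbf x,\mathbf x')|>0 .$$
The support is therefore an error-free code whose rate tends to $\log2$, and (F2) completes the proof.

*Part 2.* The function $\Delta$ of the parallel pair is the sum of the functions $\Delta$ of its components. The claim follows from Part 1.

*Part 3.* Removing codewords cannot increase the error probability of a remaining message. Given a code for $\mathsf P\times\mathsf P'$, keep the better half of the messages, so that the maximal error is at most twice the original average error. Among these, keep the messages with the most frequent second component. The second metric is now common to all codewords. The first components form a code for $\mathsf P$ with no larger maximal error, and the size has dropped by a factor of at most $2|\mathcal X'|^n$. ∎

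### B. Proof of Lemma 5

Distinct words that differ by a multiple of the all-ones word agree nowhere. So the set of all such translates of one word satisfies both the agreement and the closure conditions. Let $\mathcal A$ be a maximal set satisfying these two conditions.

Every word agrees with some member of $\mathcal A$ in more than $\eta n_0/2$ positions, since otherwise its translates could be added to $\mathcal A$. A fixed word has that many agreements with at most $2^{n_0}N^{n_0-\eta n_0/2}$ words. Dividing $N^{n_0}$ by this number gives the bound. ∎

## References

[1] N. Elkayam and M. Feder, "Achievable and converse bounds over a general channel and general decoding metric," arXiv preprint, Nov. 2014.

[2] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

[3] Y. Polyanskiy, "Saddle point in the minimax converse for channel coding," *IEEE Trans. Inf. Theory*, vol. 59, no. 5, 2013.

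[4] N. Elkayam and M. Feder, "A pairwise-error-probability framework for one-shot information theory," arXiv:2608.06577, 2026.

[5] A. Somekh-Baruch, "A general formula for the mismatch capacity," arXiv:1309.7964, 2013.

[6] I. Csiszár and P. Narayan, "Channel capacity for a given decoding metric," *IEEE Trans. Inf. Theory*, vol. 41, no. 1, 1995.

[7] A. Lapidoth, "Mismatched decoding and the multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 42, no. 5, 1996.

[8] J. Scarlett, A. Somekh-Baruch, A. Martinez, and A. Guillén i Fàbregas, "A counter-example to the mismatched decoding converse for binary-input discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 61, no. 10, 2015.

[9] J. Scarlett, A. Guillén i Fàbregas, A. Somekh-Baruch, and A. Martinez, "Information-theoretic foundations of mismatched decoding," arXiv:2003.11694, 2020.

[10] W. Haemers, "On some problems of Lovász concerning the Shannon capacity of a graph," *IEEE Trans. Inf. Theory*, vol. 25, no. 2, 1979.

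[11] N. Alon, "The Shannon capacity of a union," *Combinatorica*, vol. 18, pp. 301–310, 1998.

[12] G. Smith and J. Yard, "Quantum communication with zero-capacity channels," *Science*, vol. 321, 2008.

[13] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the $K$-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, no. 8, 2008.

[14] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, vol. 37, 1962.

[15] A. R. Calderbank, P. Frankl, R. L. Graham, W.-C. W. Li, and L. A. Shepp, "The Sperner capacity of linear and nonlinear codes for the cyclic triangle," *J. Algebraic Combin.*, vol. 2, 1993.

[16] E. Asadi Kangarshahi and A. Guillén i Fàbregas, "A single-letter upper bound to the mismatch capacity," arXiv:2004.01785, 2020.

[17] N. Alon and E. Lubetzky, "Privileged users in zero-error transmission over a noisy channel," *Combinatorica*, vol. 27, 2007.
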